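# A First-Order Barrier for the Jacobian Consistency of Regular Smoothing Functions on Second-Order and Other Nonpolyhedral Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobian of the smoothed generalized Fischer-Burmeister (FB) function with exponent $p>1$ approaches the generalized Jacobian at the rate $O(t^p)$ on an orthant. On a second-order cone the known rate is only $O(t)$. We prove that this loss occurs on every nonpolyhedral symmetric cone for a general class of smoothings of the generalized FB and natural residual functions. The smoothing may have any form, provided that its error is $O(t)$ and its Jacobians are bounded, vary on scales no shorter than $t$, and converge locally uniformly at smooth points. If its Newton matrices are nonsingular for all symmetric linear problems with spectrum in $[\mu_t,1/\mu_t]$, then its largest Jacobian error $\varepsilon_t$ on two fixed arcs satisfies $\varepsilon_t+\mu_t\ge\kappa t$ for small $t$. The conditions on the Jacobians may be imposed on the whole space or only on the span of a Jordan frame. An error $o(t)$, uniform on automorphism orbits, is attainable exactly when $\mu_t/t\to\infty$. We prove this equivalence for the classical FB and natural residual functions in both settings, and for every $p>1$ in the second.

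**Key words:** *second-order cone complementarity problem, symmetric cone, smoothing function, Jacobian consistency, lower bound*

**Mathematics Subject Classification:** *90C33, 49J52*

## 1 Introduction

Given a symmetric cone $K$ in a Euclidean Jordan algebra $\mathbb V$ and a smooth mapping $F$, the complementarity problem over $K$ asks for a pair $(x,y)$ with
$$x\in K,\quad y\in K,\quad \langle x,y\rangle=0,\quad F(x,y)=0. \tag{1.1}$$
Our leading example is the second-order cone (SOC) $K^n=\{(x_1;x_2)\in\mathbb R\times\mathbb R^{n-1}:x_1\ge\|x_2\|\}$, which is nonpolyhedral for $n\ge3$. Orthants, semidefinite cones and products of these cones are also covered.

Newton-type methods replace the first three conditions of (1.1) by an equation $\phi(x,y)=0$. Throughout, $\phi$ is the generalized Fischer-Burmeister (FB) function [15] or, up to the factor $-2$, the natural residual function:
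$$\phi_p(x,y)=(|x|^p+|y|^p)^{1/p}-x-y\quad(p>1),\qquad \phi_{\rm NR}(x,y)=|x-y|-x-y .$$
Both have the form $\phi=w^{1/p}-x-y$. Here $w=|x|^p+|y|^p$ in the first case, while $w=(x-y)^2$ and $p=2$ in the second. The *standard smoothing* of $\phi$ is
$$\phi_t=G_t-x-y,\qquad G_t=(w+t^pe)^{1/p},\qquad t>0. \tag{1.2}$$

A smoothing is Jacobian consistent if the distance from its Jacobian to the generalized Jacobian of $\phi$ tends to zero at each point as $t\downarrow0$. Chen, Qi and Sun [1] introduced this property to obtain superlinear convergence. Kanzow and Pieper [11] used a quantitative form of it to control the smoothing parameter on the orthant. For the SOC, Fukushima, Luo and Tseng [6] proved that the usual smoothings give well-defined Newton directions for monotone problems. Hayashi, Yamashita and Fukushima [10] established Jacobian consistency for the natural residual and combined it with regularization. Ogasawara and Narushima [14] treated the FB function, which led to the algorithm in [13]. Chi, Wan and Hao [2] treated a one-parametric family.

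In [3], Chi, Wan and Zhu proved the Jacobian consistency of (1.2) for $\phi_p$ on $K^n$ with $1<p<4$, and bounded the distance explicitly. Their bound has order $t^p$ where $w\in\operatorname{int}K^n$, but only order $t$ where $w\in\operatorname{bd}K^n\setminus\{0\}$. At the latter points their rule for reaching a Jacobian accuracy $\delta$ takes $t$ proportional to $\delta$.

We ask whether the order $t$ can be improved by a better analysis or by a better smoothing. Two facts make this plausible. (i) On an orthant the order is $t^p$ at every point, including the nonsmooth ones. (ii) Under smoothness constraints alone an improvement is possible on every symmetric cone, as we show in Section 5. The distance estimates cited above are upper bounds for particular smoothings. Lower bounds over all smoothings are known for the error in *function values*; Samakhoana and Grimmer [16] determined that error for sublinear functions and convex cones. We know of no earlier bound of this kind for the order of Jacobian consistency.

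Our main result is that the obstruction comes from the nonsingularity of the Newton matrices. Let $K$ be nonpolyhedral. Consider any smoothing that satisfies the scale and convergence conditions of Definition 2.1, and whose Newton matrices are nonsingular for symmetric linear problems with spectrum in $[\mu_t,1/\mu_t]$. Theorem 4.3 shows that its largest Jacobian error $\varepsilon_t$ on two fixed arcs of degenerate complementary pairs obeys
$$\varepsilon_t+\mu_t\ge\kappa t\qquad\text{for all small }t, \tag{1.3}$$
with $\kappa>0$. No formula, symmetry or convexity is assumed for the smoothing. The case $\mu_t=0$ says that such a smoothing is at most first-order consistent if it works for all strongly monotone problems. This is reminiscent of Godunov's order barrier for monotone difference schemes [7], although the proofs are unrelated.

The order in (1.3) is attained, and an error $o(t)$, uniform on automorphism orbits, is possible exactly when $\mu_t/t\to\infty$ (Theorem 5.2). For $p\ne2$ these two statements are proved with the conditions on the Jacobians imposed on the span of a Jordan frame. We also find that, for $n\ge3$, the first-order bound in [3] is exactly $p$ times the true distance (Theorem 3.2).

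Section 2 collects the background and defines the class of smoothings. Section 3 computes the distance for the standard smoothing. Section 4 proves the barrier, Section 5 proves its sharpness, and Section 6 concludes.

We write $z=(x,y)$ and $\|z\|^2=\|x\|^2+\|y\|^2$. Linear maps carry the operator norm, and $Df$ is the derivative of $f$. The symbol $\preceq$ denotes the order given by $K$ for vectors and the semidefinite order for operators. The divided difference of a scalar function $k$ is $k[a,b]$, with $k[a,a]=k'(a)$. We put $q=p/(p-1)$, $g(s)=|s|^p$ and $h(s)=s^{1/p}$.

## 2 Preliminaries

This section recalls standard facts from [5] and states our hypotheses.

Let $\mathbb V$ have rank $r$, unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For the SOC this is $2x^Ty$; the factor does not affect operator norms. Every $x$ can be written as $\sum_i x_ie_i$ for a Jordan frame $e_1,\dots,e_r$, which is an orthonormal set. The frame determines the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, with $\mathbb V_{ii}=\mathbb Re_i$ and projections $P_{ij}$. The cone is polyhedral if and only if $\mathbb V_{ij}=\{0\}$ for all $i<j$.

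The operators $L(x)u=x\circ u$ and $P(x)=2L(x)^2-L(x^2)$ act on $\mathbb V_{ij}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$. Moreover, $P(x)K\subset K$. Each commutator $[L(x),L(y)]$ is a derivation, exponentials of derivations are automorphisms of $\mathbb V$, and automorphisms are isometries.

For a scalar function $k$, set $k(x)=\sum_i k(x_i)e_i$. If $k$ is $C^1$ near the eigenvalues of $x$, then this map is $C^1$ near $x$, and [17]
$$Dk(x)=\sum_{i\le j}k[x_i,x_j]P_{ij}. \tag{2.1}$$

A pair $(x,y)\in K\times K$ with $\langle x,y\rangle=0$ is called *complementary*. Its members have a common frame, in which $x_iy_i=0$ for all $i$ [9]; hence $\phi(x,y)=0$. The pair is *degenerate* if $x+y\notin\operatorname{int}K$.

We denote by $\partial\phi(z)$ the closed convex hull of all finite limits of $D\phi(z^\nu)$, where $z^\nu\to z$ through points of differentiability. For locally Lipschitz $\phi$ this is Clarke's generalized Jacobian [4]. We never use Lipschitz continuity of $\phi$, so all $p>1$ are allowed.

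Fix a frame $c_1,\dots,c_r$, let $E_0$ be its span, and let $E$ be a subalgebra with $E_0\subset E\subset\mathbb V$. Both $\phi$ and $\phi_t$ map $E\times E$ into $E$. Let $\Pi$ be the orthogonal projection onto $E$.

**Definition 2.1.** Let $\psi_t:\mathbb V\times\mathbb V\to\mathbb V$ be $C^1$ maps, defined for small $t>0$, and let $f_t$ be the restriction of $\Pi\psi_t$ to $E\times E$. The family $\{\psi_t\}$ is a smoothing of $\phi$ *admissible on $E$* if there are a constant $\ell$ and a function $\omega$ with $\lim_{\rho\downarrow0}\omega(\rho)=0$ such that:

- (A1) $\|\psi_t-\phi\|\le\ell t$ and $\|Df_t\|\le\ell$ everywhere;
- (A2) $\|Df_t(z)-Df_t(z')\|\le\omega(\rho)$ whenever $\|z-z'\|\le\rho t$;
- (A3) $Df_t\to D(\phi|_{E\times E})$ locally uniformly on $\{z\in E\times E:w(z)\in\operatorname{int}K\}$.

Condition (A2) holds if $Df_t$ has Lipschitz constant $O(1/t)$. Some normalization of this kind is necessary, since replacing $t$ by $t^2$ would otherwise double every order.

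**Definition 2.2.** Let $0\le\mu\le1$. The map $\psi_t$ is *$\mu$-regular on $E$* if $u\mapsto Df_t(z)(u,Mu)$ is nonsingular for all $z\in E\times E$ and all self-adjoint positive definite $M$ on $E$ with spectrum in $[\mu,1/\mu]$. For $\mu=0$ the spectrum is unrestricted, and we say *regular*.

For $E=\mathbb V$ these operators are the Newton matrices of (1.1) with $F(x,y)=Mx+y^0-y$. For $E=E_0$ the definition only involves linear complementarity problems on the orthant $K\cap E_0$. The lower bound holds for every choice of $E$, and the Jacobian error is always measured in $\mathbb V$.

## 3 The Distance for the Standard Smoothing

In this section we identify a nearest point of $\partial\phi(z)$ to $D\phi_t(z)$.

Write $w(z)=\sum_i\lambda_ie_i$. Using the Peirce projections of this frame, define
$$N=\sum_{\lambda_i=\lambda_j=0}P_{ij},\qquad J(z)(u,v)=\sum_{\lambda_i+\lambda_j>0}h[\lambda_i,\lambda_j]P_{ij}Dw(z)(u,v)-u-v,$$
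where the sums run over $i\le j$. Neither operator depends on the choice of frame. The inclusion $J(z)\in\partial\phi(z)$ below is obtained by the averaging argument of [3, Section 4].

**Lemma 3.1.** *Let $z\in\mathbb V\times\mathbb V$.*

(i) *$J(z)\in\partial\phi(z)$, and $(I-N)W=(I-N)J(z)$ for every $W\in\partial\phi(z)$.*

(ii) *If $k$ is $C^1$ on a neighborhood of $[0,\infty)$ and $\psi=k(w)-x-y$, then*
$$\operatorname{dist}(D\psi(z),\partial\phi(z))=\Big\|\sum_{\lambda_i+\lambda_j>0}(k-h)[\lambda_i,\lambda_j]\,P_{ij}Dw(z)\Big\|. \tag{3.1}$$

*Proof.* If $w(z)\in\operatorname{int}K$, both claims follow from (2.1). Otherwise put $\bar c=\sum_{\lambda_i=0}e_i$.

For $\phi_p$ we have $\langle\bar c,|x|^p\rangle=\langle\bar c,|y|^p\rangle=0$. Thus $\bar c$ is orthogonal to all spectral idempotents of $x$ and $y$ that belong to nonzero eigenvalues. Hence, for $s\in\mathbb R$ and $z_s=(x+s\bar c,y)$,
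$$w(z_s)=w(z)+|s|^p\bar c,\qquad N\,Dw(z_s)(u,v)=g'(s)Nu. \tag{3.2}$$
For $\phi_{\rm NR}$, replace $Nu$ by $N(u-v)$ here and in the next paragraph.

(i) By (3.2), $\phi(z_s)=\phi(z)+(|s|-s)\bar c$. So $\phi$ is differentiable only where $w\in\operatorname{int}K$. Since $h'(|s|^p)g'(s)=\operatorname{sign}(s)$, we have $D\phi(z_s)(u,v)\to J(z)(u,v)\pm Nu$ as $s\to0^\pm$. Averaging the two limits gives $J(z)\in\partial\phi(z)$.

Now let $z^\nu\to z$ and $D\phi(z^\nu)\to W$. Along a subsequence, the frames and eigenvalues of $w(z^\nu)$ converge to a spectral decomposition of $w(z)$. If $\lambda_i+\lambda_j>0$, the corresponding divided differences of $h$ converge, so (2.1) gives $P_{ij}W=P_{ij}J(z)$. Thus $(I-N)W=(I-N)J(z)$, and this identity passes to the closed convex hull.

(ii) By (3.2) with $s=0$, we have $N\,Dw(z)=0$. The operator on the right of (3.1) is therefore $D\psi(z)-J(z)$. By (i) it also equals $(I-N)(D\psi(z)-W)$ for every $W\in\partial\phi(z)$. So $J(z)$ is a nearest point. $\square$

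**Theorem 3.2.** (i) *At each fixed $z$, $\operatorname{dist}(D\phi_t(z),\partial\phi(z))=O(t)$. The distance is $O(t^p)$ if $K$ is polyhedral or $w(z)\in\operatorname{int}K$.*

(ii) *Let $\phi=\phi_p$ and $K=K^n$ with $n\ge3$. Suppose $w(z)\in\operatorname{bd}K^n\setminus\{0\}$, so that $z=(\xi_1c,\xi_2c)$ for a primitive idempotent $c$. With $R_t=(|\xi_1|^p+|\xi_2|^p+t^p)^{1/p}$ and $\Xi=(|\xi_1|^{2p-2}+|\xi_2|^{2p-2})^{1/2}$,*
$$\operatorname{dist}(D\phi_t(z),\partial\phi(z))=\Xi\,\frac{R_0+t-R_t}{R_0^p}. \tag{3.3}$$

*Proof.* Apply (3.1) with $k(s)=(s+t^p)^{1/p}$.

(i) We have $(k-h)(0)=t$, while $k-h$ and its derivative are $O(t^p)$ at each $s>0$. A term of order $t$ can occur only if $\mathbb V_{ij}\ne\{0\}$ and exactly one of $\lambda_i,\lambda_j$ vanishes.

(ii) The operator in (3.1) is an orthogonal sum of two blocks. The block with range $\mathbb V_{12}$ has the norm displayed in (3.3). The block with range $\mathbb Rc$ has norm $\Xi(R_0^{1-p}-R_t^{1-p})$. The first norm minus the second is $\Xi R_0^{-p}(t-t^pR_t^{1-p})$, which is nonnegative because $R_t\ge t$. $\square$

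**Remark.** At these points the bound of [3, Theorem 5.3] equals $p$ times (3.3). A finer analysis of the standard smoothing therefore gains exactly the factor $p$.

## 4 The First-Order Barrier

We now turn to arbitrary admissible smoothings. The first lemma describes $\partial\phi$ at complementary pairs. The second turns regularity into a constraint on level sets.

**Lemma 4.1.** *Let $z=(\sum_i x_ie_i,\sum_i y_ie_i)$ be complementary and let $W\in\partial\phi(z)$. Put $\gamma=1$ for $\phi_p$ and $\gamma=2$ for $\phi_{\rm NR}$.*

(i) *$W(Ax,Ay)=0$ for every derivation $A$.*

(ii) *$(I-N)W(u,u)=T_zu$ for a self-adjoint operator $T_z$ independent of $W$. This operator vanishes on the range of $N$ and is negative definite on its orthogonal complement. Also, $T_ze_i=-\gamma e_i$ whenever $x_i+y_i>0$.*

(iii) *If $0$ is a simple eigenvalue of $x+y$, with idempotent $c$, then*
$$W(c,0)=(\alpha-1)c,\qquad W(0,c)=(\beta-1)c,$$
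*where $\alpha\le1$, $\beta\le1$ and $\alpha+\beta\le2^{1/p}$.*

*Proof.* (i) The function $\phi$ commutes with the automorphisms $e^{\theta A}$. Hence $D\phi(z')(Ax',Ay')=A\phi(z')$ at every point $z'=(x',y')$ of differentiability. Pass to limits and use $\phi(z)=0$.

(ii) By Lemma 3.1, $T_zu=(I-N)J(z)(u,u)$. For $\phi_{\rm NR}$ this gives $T_z=-2(I-N)$. For $\phi_p$, the operator $T_z$ acts on each $\mathbb V_{ij}$ with $\lambda_i+\lambda_j>0$ as the scalar
$$\frac{g[x_i,x_j]+g[y_i,y_j]}{g[x_i+y_i,\,x_j+y_j]}-2. \tag{4.1}$$
This equals $-1$ if $x_i=x_j=0$ or $y_i=y_j=0$. Otherwise we may assume $x_i,y_j>0$ and $x_j=y_i=0$. Strict convexity then gives $g[x_i,y_j]>\max\{g[x_i,0],g[0,y_j]\}$, so (4.1) is negative.

(iii) Here $N$ is the projection onto $\mathbb Rc$, and $J(z)(c,0)=J(z)(0,c)=-c$. By Lemma 3.1, $W(c,0)$ and $W(0,c)$ are multiples of $c$.

To bound them, we show that every primitive idempotent $c'$ and every $u\in\mathbb V$ satisfy
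$$|\langle c',Dg(u)c'\rangle|^q\le p^q\langle c',|u|^p\rangle. \tag{4.2}$$
Decomposing a vector $v$ into eigenvectors of $L(c')$, with eigenvalues $1,\frac12,0$, gives
$$\langle c',P(v)c'\rangle=2\|v\circ c'\|^2-\langle v,v\circ c'\rangle=\langle c',v\rangle^2 .$$
Write $u=\sum_i u_ie_i'$ and $m_i=\langle c',e_i'\rangle$, so that $m_i\ge0$ and $\sum_i m_i=1$. Let $v$ range over the span of this frame and compare coefficients. The Peirce components of $c'$ then have squared norms $m_i^2$ and $2m_im_j$ $(i<j)$. Therefore
$$\langle c',Dg(u)c'\rangle=\sum_{i,j=1}^r m_im_j\,g[u_i,u_j].$$
Now (4.2) follows from Jensen's inequality and
$$|g[a,b]|^q\le p^q\int_0^1|sa+(1-s)b|^p\,ds\le\tfrac12p^q(|a|^p+|b|^p).$$

It suffices to treat $W=\lim D\phi(z^\nu)$, since the asserted conditions are closed and convex. Let $\lambda^\nu>0$ be the least eigenvalue of $w(z^\nu)$, and let $c^\nu\to c$ be its idempotent. For $\phi_p$,
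$$\alpha=\lim\frac{\langle c^\nu,Dg(x^\nu)c^\nu\rangle}{p(\lambda^\nu)^{1/q}},\qquad \beta=\lim\frac{\langle c^\nu,Dg(y^\nu)c^\nu\rangle}{p(\lambda^\nu)^{1/q}}.$$
Since $\lambda^\nu=\langle c^\nu,|x^\nu|^p+|y^\nu|^p\rangle$, inequality (4.2) yields $|\alpha|^q+|\beta|^q\le1$. Hölder's inequality gives the claim. For $\phi_{\rm NR}$, apply (4.2) to $x^\nu-y^\nu$ to get $|\alpha|\le1$ and $\beta=-\alpha$. $\square$

Put $Q(u,v)=\langle u,v\rangle$. The next proof uses Minty's change of variables [12].

**Lemma 4.2.** *Suppose that $\psi_t$ satisfies (A1) and is $\mu$-regular on $E$ with $\mu<1/2$. If $z,z'\in E\times E$ and $f_t(z)=f_t(z')$, then*
$$Q(z-z')\le\mu\|z-z'\|^2 .$$

*Proof.* We first show that every $(u,v)$ in the kernel of $Df_t$, at any point, satisfies
$$Q(u,v)\le\mu\|(u,v)\|^2. \tag{4.3}$$
Otherwise $Q(u,v)>\nu\|(u,v)\|^2$ for some $\nu\in(\mu,1/2)$, and $u\ne0$. Put $m_\pm=(\nu^{-1}\pm\nu)/2$. Then
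$$\|v-m_+u\|^2-m_-^2\|u\|^2=\|(u,v)\|^2-2m_+Q(u,v)<0 .$$
So $v-m_+u=m_-Bu$ for a self-adjoint $B$ with $\|B\|\le1$, namely a multiple of a reflection or of the identity. The operator $M=m_+I+m_-B$ has spectrum in $[\nu,1/\nu]$ and maps $u$ to $v$. This contradicts $\mu$-regularity and proves (4.3). Note that (4.3) is equivalent to
$$\|u+v\|\le\tau\|u-v\|,\qquad \tau=\sqrt{(1+2\mu)/(1-2\mu)}. \tag{4.4}$$

For $m\in E$, the map $x\mapsto f_t(x,x-m)$ has a nonsingular derivative, by regularity with $M=I$. It is also proper. Indeed, $f_t-\phi$ is bounded, $\phi$ is continuous and positively homogeneous, and $\phi(x,x)$ equals $2^{1/p}|x|-2x$ or $-2x$, which is nonzero for $x\ne0$. By Hadamard's theorem [8], a proper $C^1$ self-map of a Euclidean space with nonsingular derivative is a diffeomorphism.

Each level set of $f_t$ is therefore a graph $x+y=R(x-y)$ over all of $E$, and $R$ is $C^1$ by the implicit function theorem. Tangent vectors to this graph satisfy (4.4), so $\|DR\|\le\tau$. Hence $R$ is $\tau$-Lipschitz, and $z-z'$ satisfies (4.4) as well. $\square$

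We next define the test points. Let $K$ be nonpolyhedral, and number the fixed frame so that $\mathbb V_{12}\ne\{0\}$. Choose $b\in\mathbb V_{12}$ with $\|b\|=\sqrt2$; then $b^2=c_1+c_2$. Put
$$a=c_3+\dots+c_r,\qquad d=c_1-c_2,\qquad A=2[L(b),L(c_1)].$$
The Peirce multiplication rules give $Aa=A(c_1+c_2)=0$, $Ad=b$ and $Ab=-d$. Thus
$$m(\theta):=e^{\theta A}(2c_1)=c_1+c_2+d\cos\theta+b\sin\theta$$
runs from $2c_1$ to $2c_2$ with speed $\sqrt2$ as $\theta$ runs over $[0,\pi]$. Let
$$\Gamma=\{(a+m(\theta),0):0\le\theta\le\pi\}\cup\{(a,m(\theta)):0\le\theta\le\pi\}.$$
All points of $\Gamma$ are degenerate complementary pairs. For $K^n$ we have $a=0$ and, in suitable coordinates, $m(\theta)=(1,\cos\theta,\sin\theta,0,\dots,0)$. For $\lambda>0$ define
$$\varepsilon_t(\lambda)=\sup_{z\in\lambda\Gamma}\operatorname{dist}(D\psi_t(z),\partial\phi(z)).$$

**Theorem 4.3.** *Let $K$ be a nonpolyhedral symmetric cone, and let $\phi=\phi_p$ with $p>1$ or $\phi=\phi_{\rm NR}$. Suppose that $\{\psi_t\}$ is admissible on $E$ and that $\psi_t$ is $\mu_t$-regular on $E$. There is a constant $\kappa>0$, depending only on $p$, $\ell$ and $\omega$, such that for every $\lambda>0$,*
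$$\varepsilon_t(\lambda)+\mu_t\ge\frac{\kappa t}{\lambda}\qquad\text{for all sufficiently small }t .$$

*Proof.* The family $\lambda^{-1}\psi_{\lambda t}(\lambda z)$ is admissible with the same $\ell$ and $\omega$, and it is $\mu_{\lambda t}$-regular. Since $\partial\phi(\lambda z)=\partial\phi(z)$, we may assume $\lambda=1$.

Below, $C_0$ and $C$ denote constants depending only on $p$ and $\ell$. Let $\eta\in(0,1)$ be a small number, also depending only on $p$ and $\ell$. Choose $\rho>0$ with $\omega(2\rho)\le\eta$, and put $s=\rho t$. We prove the theorem with $\kappa=\eta\rho$. Suppose, to the contrary, that
$$\varepsilon_t(1)+\mu_t<\eta s \tag{4.5}$$
along a sequence $t\downarrow0$. We work along this sequence, assume $s<1/2$, and write $f=f_t$. We use six complementary pairs in $E\times E$:
$$X_i=(a+2c_i,0),\quad Y_i=(a,2c_i)\quad(i=1,2),\qquad Z_1=(a+c_1,c_2),\quad Z_2=(a+c_2,c_1).$$

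*Step 1: $\psi_t$ is almost constant on each arc.* The velocity of either arc of $\Gamma$ at $(x,y)$ is $(Ax,Ay)$. By Lemma 4.1(i), every element of $\partial\phi(x,y)$ annihilates it. Each arc has length $\sqrt2\pi<5$, so integration and (4.5) give
$$\|f(X_1)-f(X_2)\|\le5\eta s,\qquad\|f(Y_1)-f(Y_2)\|\le5\eta s. \tag{4.6}$$

*Step 2: level sets near the ends of the arcs.* Let $z_0\in\{X_1,X_2,Y_1,Y_2\}$. Choose $W\in\partial\phi(z_0)$ with $\|D\psi_t(z_0)-W\|<\eta s$, and let $W_E$ be the restriction of $\Pi W$ to $E\times E$. By (A1) and (A2), $\|W_E\|\le\ell+1$ and
$$\|Df(z)-W_E\|\le2\eta\qquad\text{if }\|z-z_0\|\le2s. \tag{4.7}$$

Define $Tu=W_E(u,u)$ on $E$. Lemma 4.1(iii) applies at $z_0$, with $c=c_1$ or $c=c_2$. Write $u=u'+\xi c$ with $u'\in E$ orthogonal to $c$. By Lemma 4.1(ii), $\langle u',Tu\rangle=\langle u',T_{z_0}u'\rangle$. The eigenvalues $x_i,y_i$ in (4.1) lie in $\{0,1,2\}$, so $\|u'\|\le C\|Tu\|$. By Lemma 4.1(iii),
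$$(2-2^{1/p})|\xi|\le\|T(\xi c)\|\le\|Tu\|+\|T\|\,\|u'\|.$$
Thus $T$ is invertible and $\|T^{-1}\|\le C_0$.

Require $\eta\le1/(15C_0)$. Suppose that $\|z-z_0\|\le s$, $k\in E$ and $\|f(z)-k\|\le5\eta s$. By (4.7), the map
$$u\mapsto u-T^{-1}\big(f(z+(u,u))-k\big) \tag{4.8}$$
is a $\frac12$-contraction of the ball $\|u\|\le10C_0\eta s$ into itself. Hence $f$ takes the value $k$ within distance $C\eta s$ of $z$.

At $z_0=X_1$ we have $c=c_2$. With $\alpha,\beta$ from Lemma 4.1(iii), put
$$\vartheta=\frac{1-\beta}{2-\alpha-\beta}\in[0,1],\qquad \zeta=(-\vartheta c_2,\,(1-\vartheta)c_2).$$
Then $W\zeta=0$ and $\|\zeta\|\le1$, so (4.7) gives $\|f(X_1\pm s\zeta)-f(X_1)\|\le2\eta s$.

Combining this with (4.6), we obtain points $X^\pm$, $X_2'$ and $Y_2'$ within distance $C\eta s$ of $X_1\pm s\zeta$, $X_2$ and $Y_2$, respectively, such that
$$f(X^\pm)=f(X_2')=f(X_1),\qquad f(Y_2')=f(Y_1).$$

*Step 3: level sets near $Z_1$ and $Z_2$.* Since $w(Z_i)=e$, the function $\phi$ is $C^1$ near $Z_i$, and $T_{Z_i}u=D\phi(Z_i)(u,u)$. This operator leaves $E$ invariant. By Lemma 4.1(ii), it is self-adjoint and invertible, and $T_{Z_i}d=-\gamma d$.

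By (A3), the derivative of $u\mapsto f_t(Z_i+(u,u))$ tends to $T_{Z_i}|_E$ as $(u,t)\to(0,0)$. By (A1), the values $f(Z_i)$, $f(X_1)$ and $f(Y_1)$ are $O(t)$. Apply the contraction (4.8), now with $T_{Z_i}$ and on a ball of radius $O(t)$. It gives $u_i,v_i\in E$ of norm $O(t)$ with
$$f(Z_i+(u_i,u_i))=f(X_1),\qquad f(Z_i+(v_i,v_i))=f(Y_1).$$
Subtracting these equations yields $f(X_1)-f(Y_1)=T_{Z_i}(u_i-v_i)+o(t)$ for $i=1,2$. Taking inner products with $d$, we get
$$\langle d,u_1-v_1\rangle=\langle d,u_2-v_2\rangle+o(t). \tag{4.9}$$

*Step 4: five incompatible inequalities.* In each row of the following table, $f(z)=f(z')$.

| $z$ | $z'$ | limit of $z-z'$ | first-order term of $Q(z-z')$ |
|---|---|---|---|
| $X^-$ | $X_2'$ | $(2d,0)$ | $2(1-\vartheta)s$ |
| $Z_1+(u_1,u_1)$ | $X^+$ | $(-c_1,c_2)$ | $\vartheta s-\langle d,u_1\rangle$ |
| $Z_2+(u_2,u_2)$ | $X_2'$ | $(-c_2,c_1)$ | $\langle d,u_2\rangle$ |
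| $Z_1+(v_1,v_1)$ | $Y_2'$ | $(c_1,-c_2)$ | $\langle d,v_1\rangle$ |
| $Z_2+(v_2,v_2)$ | $Y_1$ | $(c_2,-c_1)$ | $-\langle d,v_2\rangle$ |

To compute the last column, replace $X^\pm,X_2',Y_2'$ by $X_1\pm s\zeta,X_2,Y_2$. This changes $Q(z-z')$ by at most $C\eta s$. Each limit $(\bar x,\bar y)$ in the third column has $Q(\bar x,\bar y)=0$, so
$$Q(\bar x+u,\bar y+v)=\langle\bar x,v\rangle+\langle\bar y,u\rangle+O(t^2)\qquad\text{for }u,v=O(t).$$
This gives the entries shown.

By Lemma 4.2 and (4.5), each entry in the last column is at most $C\eta s+o(t)$. Adding half of the first entry to the other four gives
$$s-\langle d,u_1-v_1\rangle+\langle d,u_2-v_2\rangle\le C\eta s+o(t).$$
By (4.9), this says $\rho t\le C\eta\rho t+o(t)$. That is impossible if $\eta$ was chosen with $C\eta<1$. $\square$

For smoothings with the usual symmetries, the bound holds point by point.

**Corollary 4.4.** *Let $K=K^n$ with $n\ge3$, and let $\{\psi_t\}$ be admissible and regular on $E$. Suppose that $\psi_t(x,y)=\psi_t(y,x)$ and that $\psi_t$ commutes with the automorphisms of $\mathbb V$. Then every nonzero degenerate complementary pair $z$ satisfies*
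$$\operatorname{dist}(D\psi_t(z),\partial\phi(z))\ge\frac{2\kappa t}{\|z\|}\qquad\text{for all sufficiently small }t .$$

*Proof.* Such pairs have the form $(x,0)$ or $(0,x)$ with $x\in\operatorname{bd}K^n\setminus\{0\}$. Those of norm $2\lambda$ include $\lambda\Gamma$. The assumed symmetries permute them transitively and preserve the distance. Now apply Theorem 4.3 with $\mu_t=0$. $\square$

**Remark.** For a regular admissible smoothing and small $t$, an accuracy $\varepsilon_t(\lambda)\le\delta$ forces $t\le\lambda\delta/\kappa$. On $\lambda\Gamma$ and for small $\delta$, the explicit threshold of [3, Theorem 5.4] is also a constant multiple of $\lambda\delta$. So its dependence on both $\lambda$ and $\delta$ is optimal in this class.

## 5 Sharpness of the Barrier

We show here that the order in Theorem 4.3 is attained, and we determine how much regularity must be given up to improve it. Throughout this section we assume:
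$$\text{either } \phi\in\{\phi_2,\phi_{\rm NR}\}\text{ and }E\text{ is arbitrary,}\quad\text{or}\quad \phi=\phi_p\text{ with }p>1\text{ and }E=E_0. \tag{5.1}$$
The following lemma is essentially known; see [6] for $p=2$ on the SOC. We include a proof for general $\mathbb V$.

**Lemma 5.1.** *Assume (5.1). The restriction of $G_1$ to $E\times E$ has a bounded, uniformly continuous derivative. For all $z\in E\times E$ and $u,v\in E$,*
$$D\phi_t(z)(u,v)=0\ \Longrightarrow\ \langle u,v\rangle\le0,\qquad\quad \|D\phi_t(z)(u,u)\|\ge(2-2^{1/p})\|u\|. \tag{5.2}$$
*The standard smoothing is admissible and regular on $E$.*

*Proof.* *Case (1): $\phi=\phi_p$ and $E=E_0$.* The map $G_t$ acts coordinatewise by $(|x_i|^p+|y_i|^p+t^p)^{1/p}$. The partial derivatives $\alpha_i,\beta_i$ with respect to $x_i,y_i$ satisfy $|\alpha_i|^q+|\beta_i|^q<1$, which gives (5.2). They are continuous and homogeneous of degree zero in $(x_i,y_i,t)\ne0$. Hence they are uniformly continuous on the plane $t=1$.

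*Case (2): $\phi=\phi_{\rm NR}$.* By (2.1), $\|DG_t(z)(u,v)\|\le\|u-v\|$, which gives (5.2).

*Case (3): $\phi=\phi_2$.* Write $G=G_t(z)$. The operator $P(G^{-1})(P(x)+P(y))$ preserves $K$ and maps $e$ to $P(G^{-1})(x^2+y^2)\preceq e$. It therefore preserves the order interval $[-e,e]$, so its spectral radius is at most one. Since $P(G)=P(G^{-1})^{-1}$ is positive definite, we obtain $P(x)+P(y)\preceq P(G)$. Adding $L(x^2+y^2)\preceq L(G^2)$ gives
$$L(x)^2+L(y)^2\preceq L(G)^2 .$$
As $DG_t(z)(u,v)=L(G)^{-1}(L(x)u+L(y)v)$, it follows that $\|DG_t\|\le1$. This gives (5.2).

In Cases (2) and (3), differentiating $G_1^2=w+e$ twice along a line gives $G_1\circ G_1''=\frac12w''-(G_1')^2$. Since $w$ is quadratic and $\|L(G_1)^{-1}\|\le1$, the second derivative of $G_1$ is bounded.

Finally, (A1) and (A2) follow from $0\preceq G_t-w^{1/p}\preceq te$ and $G_t(z)=tG_1(z/t)$. Condition (A3) follows from (2.1), and regularity follows from (5.2). $\square$

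Call a smoothing *superlinearly consistent* if, for every $(x,y)\in\mathbb V\times\mathbb V$,
$$\sup_U\ \operatorname{dist}\big(D\psi_t(Ux,Uy),\partial\phi(Ux,Uy)\big)=o(t),$$
where $U$ ranges over the automorphisms of $\mathbb V$. If $\psi_t$ commutes with automorphisms, this simply means that the distance is $o(t)$ at each point.

**Theorem 5.2.** *Assume (5.1).*

(i) *If $K$ is nonpolyhedral, the standard smoothing attains the order in Theorem 4.3: it is admissible and regular on $E$, and $\varepsilon_t(\lambda)=O(t/\lambda)$ as $t/\lambda\to0$.*

(ii) *Let numbers $\mu_t\in[0,1]$ be given. A superlinearly consistent smoothing that is admissible on $E$ and $\mu_t$-regular on $E$ for small $t$ exists if and only if $K$ is polyhedral or $\mu_t/t\to\infty$.*

*Proof.* (i) The standard smoothing commutes with automorphisms, and scaling gives $\varepsilon_t(\lambda)=\varepsilon_{t/\lambda}(1)$. Now use Theorem 3.2(i) and Lemma 5.1.

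(ii) If $K$ is polyhedral, the standard smoothing has all the required properties, by the same two results. Let $K$ be nonpolyhedral.

For necessity, note that $\lambda\Gamma$ lies in the union of two orbits. Superlinear consistency therefore gives $\varepsilon_t(\lambda)=o(t)$. By Theorem 4.3, $\liminf_{t\downarrow0}\mu_t/t\ge\kappa/\lambda$ for every $\lambda>0$. Hence $\mu_t/t\to\infty$.

For sufficiency, put $\sigma=\sqrt{t/\mu_t}$. Then $\sigma\to0$ and $t/\sigma=\sigma\mu_t\to0$. Define
$$\psi_t(z)=\phi_t(z)-t\sigma\,(w(z)+\sigma^pe)^{-1/p}=\phi_t(z)-t\,G_1(z/\sigma)^{-1}. \tag{5.3}$$

*Admissibility.* On the convex set $e+K$, inversion is bounded and has the bounded, Lipschitz derivative $x\mapsto-P(x^{-1})$. By Lemma 5.1, the restriction of $z\mapsto G_1(z)^{-1}$ to $E\times E$ has a bounded, uniformly continuous derivative. The correction term in (5.3) is thus uniformly $O(t)$, and its derivative on $E\times E$ is uniformly $O(\sigma\mu_t)$. Since $t\le\sigma$ for small $t$, conditions (A1)–(A3) hold.

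*Regularity.* Suppose $Df_t(z)(u,v)=0$. Then $\|D\phi_t(z)(u,v)\|\le C\sigma\mu_t\|(u,v)\|$, where $C$ now denotes constants independent of $z$ and $t$. By the second part of (5.2), there is $u'\in E$ with
$$D\phi_t(z)(u+u',v+u')=0,\qquad\|u'\|\le C\sigma\mu_t\|(u,v)\|.$$
The first part of (5.2) gives $\langle u+u',v+u'\rangle\le0$. Hence
$$\langle u,v\rangle\le C\sigma\mu_t\|(u,v)\|^2. \tag{5.4}$$
If $v=Mu$ with $M$ as in Definition 2.2, then $\langle u,v\rangle\ge\frac12\mu_t\|(u,v)\|^2$. Since $\sigma\to0$, this forces $u=0$ for small $t$.

*Consistency.* We have $\psi_t=k(w)-x-y$ with
$$k(s)=(s+t^p)^{1/p}-t\sigma(s+\sigma^p)^{-1/p}.$$
Here $k(0)=0=h(0)$. At each $s>0$, both $k-h$ and its derivative are $O(t^p+t\sigma)$. By (3.1), the distance at every fixed point is $O(t^p+t\sigma)=o(t)$. Since $\psi_t$ commutes with automorphisms, it is superlinearly consistent. $\square$

**Remark.** The number $\mu_t$ plays the role of the regularization parameter in methods such as [10]. By (5.4), for small $t$ the Newton matrices of (5.3) on $E$ are nonsingular for all operators $M+\mu_tI$ with $M$ in a fixed bounded set of monotone operators, symmetric or not.

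## 6 Conclusions

On a nonpolyhedral symmetric cone, every admissible regular smoothing of the generalized FB or natural residual function has a Jacobian error of order at least $t$ on $\Gamma$. The first-order estimate of Chi, Wan and Zhu is therefore optimal in order over this whole class. For their own smoothing on $K^n$, $n\ge3$, it is exact up to the factor $p$. Under (5.1), superlinear consistency is possible precisely when the regularity parameter satisfies $\mu_t/t\to\infty$.

We have not optimized the constant $\kappa$. Without symmetry, the point of $\Gamma$ at which the error is large may depend on $t$. For $p\ne2$, the lower bound holds for every $E$, but we have shown that it is attained only for $E=E_0$.
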